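# Sharp Rates for the Inertial Asynchronous Forward-Backward Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stathopoulos and Jones proved that an inertial forward-backward iteration converges linearly under every asynchronous schedule with bounded delays. For $N$ agents, delay bound $\tau$ and monotonicity modulus $\nu$, their guarantee needs on the order of $N^2\tau^2\nu^{-2}$ updates to reduce the error by a fixed factor.

We show that the true worst-case order is $\tau\nu^{-3/2}$. With inertia $\beta$, the iteration converges when the relaxation is below a constant multiple of $\sqrt\nu/((1+\beta)\tau)$. For large $\tau$ and small $\nu$, it can diverge at every relaxation above another constant multiple. For proximal gradient problems with condition number $\kappa$, the exact order is $\tau\kappa$. Inertia improves neither order. We then move the inertial term from the agents to the coordinator and obtain the order $\tau/\nu$. With agent-wise delays and strong monotonicity moduli this becomes $\max_i\tau_i/\nu_i$, which is optimal among linear-span methods.

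## 1 Introduction

Operator splitting divides a large convex problem into small private subproblems tied together by a coordinator. When the subproblems differ in size, waiting for the slowest agent wastes the time of the others. It is then attractive to use each answer as soon as it arrives, although it was computed from outdated information.

Stathopoulos and Jones [1] proposed a forward-backward scheme of this kind. It stores the latest answer of every agent, includes an inertial term, and assumes no probability law for the arrivals. Their main theorem gives linear convergence for a very small relaxation parameter. They left open whether strong monotonicity can be dropped, and whether inertia provably improves the rate.

In this work we determine *the admissible relaxation and the best worst-case rate of that scheme, up to absolute constants*. In the worst case, both questions have negative answers. The obstruction also shows how a change of one term makes the scheme faster.

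Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 describes the iteration and lists our contributions. Section 5 develops the convergence theorem and its converse. Section 6 treats proximal gradient problems and the modified scheme. The longer proofs are in the Appendices.

## 2 Definitions and Notation

Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_N$ be a product of real Hilbert spaces, and let $x[i]$ be the $i$th block of $x$. An operator is *nonexpansive* if it is $1$-Lipschitz. An operator $B$ is *$c$-cocoercive* if $\langle x-y,Bx-By\rangle\ge c\|Bx-By\|^2$ for all $x,y$. Expanding the square shows that $T$ is nonexpansive exactly when $I-T$ is $\frac12$-cocoercive.

We write $\bar x$ for the projection of $x$ onto the closed convex set $\operatorname{fix}T$, and $\operatorname{dist}_k=\|x_k-\bar x_k\|$. The *rate* of a run is $\limsup_k\operatorname{dist}_k^{1/k}$. A bound proportional to $e^{-k/t}$ has *time constant* $t$.

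For $\rho\in(0,1]$ and a horizon $K\ge1$, set
$$\Sigma(a_k)=\sum_{k=0}^{K-1}\rho^{-k-1}a_k,\qquad \|y\|_\rho^2=\Sigma(\|y_k\|^2).$$
We use two facts:

- $\Sigma(V_{k+1}-\rho V_k)=\rho^{-K}V_K-V_0$.
- If a sequence vanishes at negative indices, delaying it by $j$ steps multiplies $\|\cdot\|_\rho$ by at most $\rho^{-j/2}$.

## 3 Related work

### 3.1 Asynchronous fixed-point iterations

ARock [2] and its sharper analysis by Feyzmahdavian and Johansson [3] select blocks at random. Our weighted summation is in the spirit of the sequence lemmas of [3]. For deterministic cyclic updates without delays, Chow, Wu and Yin [4] obtain a contraction factor $1-\Theta(\nu^3/N)$ per cycle.

Heaton and Censor [5] study common fixed points. They observe that an ARock step is a relaxed step plus an inertial term, and Section 6.2 borrows that term. Nguyen-Trung and Tran-Dinh [6] reach residual $\varepsilon$ in $O(\tau/\varepsilon)$ steps with an accelerated scheme that uses delayed operator values. Restarting it with knowledge of $\nu$ gives the time constant $O(\tau/\nu)$, as does waiting for all agents. These results concern other iterations than that of [1].

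### 3.2 Delayed gradient methods and inertia

Tseng [7] and Zhou et al. [8] prove linear convergence of partially asynchronous projected and proximal gradient methods. The stepsize in [8] is of order $1/(L\sqrt N\tau)$. Our Lemma 5.1 applies the telescoping estimate of [8, Lemma 4] to operator values, which avoids any factor depending on $N$.

Arjevani, Shamir and Srebro [9] analyze delayed gradient descent through generating functions, a tool we also use. Gürbüzbalaban et al. [10] show that the heavy ball method loses its acceleration when the whole gradient has a fixed delay, and they design a method that keeps it. Theorem 6.1(b) is a counterpart of their negative result for the block protocol of [1].

## 4 Problem description

### 4.1 The iteration

We seek a fixed point of $T=T_AT_B$, that is, a zero of $S=I-T$. The coordinator owns $T_B$. The operator $T_A=(T_{A_1},\dots,T_{A_N})$ is separable, and agent $i$ owns $T_{A_i}$.

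At each tick $k=0,1,\dots$, one agent overwrites its block of a buffer $z$. The coordinator then computes
$$x_{k+1}=(1-\eta)x_k+\eta z_k,\qquad \eta\in(0,1].\tag{1}$$

Let $w_1<w_2<\cdots$ be the ticks at which agent $i$ writes. Put $w_0=w_{-1}=-1$, and $x_m=x_0$ for $m<0$. The $j$th answer is based on a read at some tick $r\in\{w_{j-1}+1,\dots,w_j\}$, and we call the read *fresh* if $r=w_j$. For $w_j\le k<w_{j+1}$,
$$z_k[i]=T_{A_i}\big((T_Bx_r)[i]+\beta(x_b-x_c)[i]\big),\qquad b=w_{j-1}+\iota,\quad c=w_{j-2}+\iota,\tag{2}$$
where $\beta\ge0$. The indices $r,b,c$ depend on $i$ and $k$.

The pseudocode of [1] corresponds to $\iota=0$, while its description of the agents' variables corresponds to $\iota=1$. All our results hold for both values. The initial buffer is not specified in [1]. We take $z=x_0$, so that a block does not move before its first write.

### 4.2 Assumptions

**Assumption 1.** $T_A$ is nonexpansive. Moreover, $T_B=I-\gamma B$, where $B$ is $1/L$-cocoercive and $0<\gamma\le2/L$. The set $\operatorname{fix}T$ is nonempty.

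Hence $T_B$ and $T$ are nonexpansive, and $S$ is $\frac12$-cocoercive and $2$-Lipschitz.

**Assumption 2.** There is $\nu\in(0,2]$ such that $\langle x-\bar x,Sx\rangle\ge\nu\|x-\bar x\|^2$ for all $x$.

This is implied by the quasi-strong monotonicity assumed in [1], and it allows several solutions.

**Assumption 3.** Every window of $\tau$ consecutive ticks contains a write by each agent.

### 4.3 Main contribution of the paper

The hypotheses of the main theorem of [1] force
$$\eta<\frac{\nu}{4N(N+1)(2+3\beta)\tau}.$$
Its contraction factor for $\operatorname{dist}_k^2$ is no better than $(1-\eta\nu)^{1/(1+6\tau)}$. The table compares the optimized time constants.

| Setting | Guarantee of [1] | This paper |
|---|---|---|
| (1)–(2), Assumptions 1–3 | $O(N^2\tau^2\nu^{-2})$ | $\Theta(\tau\nu^{-3/2})$ |
| (1)–(2), proximal gradient | $O(N^2\tau^2\kappa^2)$ | $\Theta(\tau\kappa)$ |
| Inertia at the coordinator | none | $\Theta(\tau/\nu)$ |
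| The same, agent-wise constants | none | $\Theta(\max_i\tau_i/\nu_i)$ |

## 5 Convergence proof

We bound the error caused by delays and inertia in terms of the residual $s_k=Sx_k$. The residual can be much smaller than the distance to the solutions, and this is the source of the factor $\sqrt\nu$.

### 5.1 Bound the error by the recent steps

Put $v_k=z_k-x_k$, with $v_m=0$ for $m<0$. Let $\Pi_k$ be the projection onto the blocks that have not been written by tick $k$, so $\Pi_k=0$ for $k\ge\tau$. For those blocks set $r=b=c=0$. Define
$$d_k[i]=(T_Bx_r-T_Bx_k)[i]+\beta(x_b-x_c)[i],\qquad e_k=T_A(T_Bx_k+d_k)-Tx_k.$$
The iteration becomes
$$x_{k+1}=x_k+\eta v_k,\qquad v_k=(I-\Pi_k)(e_k-s_k).\tag{3}$$

**Lemma 5.1.** *Under Assumptions 1 and 3,*
$$\|e_k\|\le\|d_k\|\le\eta\sum_{j=1}^{2\tau}\|v_{k-j}\|+\eta\beta\sum_{j=1}^{3\tau}\|v_{k-j}\|.$$
*Consequently,* $\|e\|_\rho\le\|d\|_\rho\le\eta(2+3\beta)\tau\rho^{-3\tau/2}\|v\|_\rho$.

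The proof is in Appendix A.

### 5.2 Balance the error against the decrease

Expanding $\|x_{k+1}-\bar x_k\|^2$ by means of (3) gives
$$\operatorname{dist}_{k+1}^2\le\operatorname{dist}_k^2-2\eta\langle x_k-\bar x_k,s_k\rangle+2\eta\operatorname{dist}_k\big(\|e_k\|+\|\Pi_ks_k\|\big)+\eta^2\|v_k\|^2.\tag{4}$$
Let $G=\Sigma(\langle x_k-\bar x_k,s_k\rangle)$. Assumption 2 and cocoercivity yield
$$\nu\|\operatorname{dist}\|_\rho^2\le G,\qquad \|s\|_\rho^2\le2G.\tag{5}$$
The error in (4) can therefore be absorbed once $\|e\|_\rho$ is a small multiple of $\sqrt\nu\,\|s\|_\rho$.

### 5.3 Condition for convergence

**Theorem 5.1.** *Let Assumptions 1–3 hold, let $\beta\ge0$, and let*
$$0<\eta\le\frac{\sqrt\nu}{8(2+3\beta)\tau}.$$
*Then, for every $N$, every schedule and every $k$,*
$$\operatorname{dist}_k^2\le2(1-\eta\nu)^k\operatorname{dist}_0^2.$$

The proof is in Appendix B.

### 5.4 Show that the condition is sharp

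**Theorem 5.2.** *There are absolute constants $C,\tau_0,\nu_0>0$ with the following property. Let $\tau\ge\tau_0$, $0<\nu\le\nu_0$, $\beta\ge0$ and $\eta\in(0,1]$. Then there is a run satisfying Assumptions 1–3, with two scalar agents, $T_A=I$, $B$ linear and $\gamma L=1$, whose rate is*

*(a) greater than $1$, if $\eta\ge C\sqrt\nu/((1+\beta)\tau)$;*

*(b) at least $1-12\eta\nu$, otherwise.*

The proof is in Appendix D. In its main example, the iterates rotate by about $\eta\sqrt\nu$ per tick and contract by about $\eta\nu$. Delay and inertia change the speed of a slow agent by a relative amount of order $(1+\beta)\eta\tau$. Exchanging the slow and fast agents every quarter turn converts this change into growth.

Let $\operatorname{rate}(\eta,\beta)$ be the supremum of the rates of all runs satisfying Assumptions 1–3. The two theorems together give the following.

**Corollary 5.1.** *For $\tau\ge\tau_0$, $\nu\le\nu_0$ and every $\beta\ge0$,*
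$$\frac{\nu^{3/2}}{48(1+\beta)\tau}\le1-\inf_{0<\eta\le1}\operatorname{rate}(\eta,\beta)\le\frac{12C\,\nu^{3/2}}{(1+\beta)\tau}.$$

Thus $\beta=0$ already attains the best order. Letting $\nu\to0$ in Theorem 5.2(a) also shows that, for $\tau\ge\tau_0$, no pair $(\eta,\beta)$ guarantees convergence under Assumptions 1 and 3 alone.

## 6 Connection to other methods

### 6.1 Proximal gradient

Let $F(x)=f(x)+\sum_ig_i(x[i])$ attain its minimum $F_*$. Here $f$ is convex with $L$-Lipschitz gradient, and each $g_i$ is proper, closed and convex. Take $B=\nabla f$ and $T_{A_i}=\operatorname{prox}_{\gamma g_i}$, with $0<\gamma\le2/L$. In this case the relaxation need not depend on the conditioning.

**Theorem 6.1.** *(a) Let Assumption 3 hold, let $F(x_0)<\infty$, and suppose that $F(x)-F_*\ge\frac\mu2\|x-\bar x\|^2$ for all $x$, where $0<\mu\le L$. If $\eta\le1/(2(2+3\beta)\tau)$, then*
$$F(x_k)-F_*\le2\Big(1-\frac{\eta\gamma\mu}4\Big)^k\big(F(x_0)-F_*\big).$$

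*(b) Let $\tau\ge4$ and $\kappa=L/\mu>48$. For all $\gamma\in(0,2/L]$, $\eta\in(0,1]$ and $\beta\ge0$, there is a run satisfying Assumption 3 whose rate is at least*
$$(1-48/\kappa)^{1/\lfloor\tau/2\rfloor}.$$
*It has three scalar agents, $g_i=0$, and a $\mu$-strongly convex quadratic $f$ with $L$-Lipschitz gradient.*

The proof is in Appendix E. Part (b) rules out a worst-case dependence on $\sqrt\kappa$, even for quadratics.

### 6.2 Inertia at the coordinator

Set $\beta=0$ in (2). Let the coordinator add the displacement of each block since the read behind its stored answer:
$$x_{k+1}[i]=(1-\eta_i)x_k[i]+\eta_i\big(z_k[i]+x_k[i]-x_r[i]\big)=x_k[i]-\eta_i(Sx_r)[i].\tag{6}$$
For this scheme we initialize $z=Tx_0$, so $r=0$ until the first write. After initialization, no additional operator evaluations or messages are needed.

We allow agent-wise constants. In particular, we consider the condition
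$$\langle x-y,Sx-Sy\rangle\ge\sum_i\nu_i\|x[i]-y[i]\|^2\quad\text{for all }x,y,\qquad\nu_i\in(0,2].\tag{7}$$
If $B$ satisfies the analogous inequality with moduli $\mu_i$ and $\gamma<2/L$, then (7) holds with $\nu_i=\gamma(2-\gamma L)\mu_i/2$. Indeed,
$$2\langle x-y,Sx-Sy\rangle\ge\|x-y\|^2-\|T_Bx-T_By\|^2\ge\gamma(2-\gamma L)\langle x-y,Bx-By\rangle.$$

**Theorem 6.2.** *Let Assumption 1 hold. Suppose that agent $i$ writes in every window of $\tau_i$ ticks, and that $0<\eta_i\le1/(16\tau_i)$. Then (6) has the following properties.*

*(a) Under (7), the weighted residual $R_k=\sum_i\eta_i\|(Sx_k)[i]\|^2$ satisfies*
$$R_k\le\Big(1-\frac12\min_i\eta_i\nu_i\Big)^kR_0.$$

*(b) Under Assumption 2, if all $\eta_i$ equal $\eta$, then*
$$\operatorname{dist}_k^2\le\Big(1+\frac1{4\nu}\Big)\Big(1-\frac{\eta\nu}2\Big)^k\operatorname{dist}_0^2.$$

*(c) If all $\eta_i$ are equal, then $\|Sx_k\|\to0$ without (7) or Assumption 2.*

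The proof is in Appendix F. The parameters do not depend on any monotonicity modulus. In (a), the choice $\eta_i=1/(16\tau_i)$ gives the time constant $32\max_i\tau_i/\nu_i$. A standard chain construction, of the kind used by Park and Ryu [11], shows that this order is optimal.

**Proposition 6.1.** *Let all $\nu_j\le\frac12$ and fix $i$. Consider methods whose queries to agent $i$, and whose $i$th output block, lie in the span of that agent's earlier answers. There is an instance satisfying Assumption 1 and (7), with $x_0=0$, on which every such method has error at least $(1-\nu_i)^n\operatorname{dist}_0$ after $n$ answers of agent $i$.*

*Proof.* Take $B=0$, $T_{A_j}=0$ for $j\ne i$, $\mathcal H_i=\ell^2$, and
$$T_{A_i}(u_1,u_2,\dots)=\big(1,(1-\nu_i)u_1,(1-\nu_i)u_2,\dots\big).$$
The first $n$ answers are supported on the first $n$ coordinates. The fixed point has entries $(1-\nu_i)^{m-1}$, $m\ge1$, and its remaining coordinates have the stated norm. ∎

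If agent $i$ needs $\tau_i$ ticks per answer, the time constant is therefore $\Omega(\max_i\tau_i/\nu_i)$. For a span method that waits for all agents in every round, it is $\Omega(\max_i\tau_i/\min_i\nu_i)$. Hence (6) provably gains over synchronization when the slow agents hold the well-conditioned blocks.

## 7 Conclusions

The best worst-case time constant of the iteration of [1] has order $\tau\nu^{-3/2}$ in general and $\tau\kappa$ for proximal gradient problems. Inertia at the agents changes neither order, while inertia at the coordinator removes the extra factor $\nu^{-1/2}$. The lower bounds concern worst-case instances and do not contradict the speedups observed in [1].

Our constants are not optimized, and $\tau_0,\nu_0$ come partly from a compactness argument. Theorem 6.2(c) concerns only the residual. We do not claim convergence of the iterates in that generality.

## Appendix A. Proof of Lemma 5.1

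Let $(y_m)$ be a sequence in $\mathcal H$. Suppose that $u[i]=y_{m_i}[i]-y_{n_i}[i]$, with all indices in $[k-n,k]$. Then $u=\sum_{m=k-n}^{k-1}D_m(y_{m+1}-y_m)$, where $D_m$ multiplies each block by $0$, $1$ or $-1$. Therefore
$$\|u\|\le\sum_{m=k-n}^{k-1}\|y_{m+1}-y_m\|.$$

Assumption 3 gives $k-2\tau\le r\le k$ and $k-3\tau\le c\le b\le k$. Apply the estimate to $y_m=T_Bx_m$ and to $y_m=x_m$. Since $T_B$ is nonexpansive, this bounds $\|d_k\|$ as claimed. Nonexpansiveness of $T_A$ gives $\|e_k\|\le\|d_k\|$. The weighted bound follows from the triangle inequality and the second fact in Section 2. ∎

## Appendix B. Proof of Theorem 5.1

Take $\rho=1-\eta\nu$. Since $\nu\le2$, we have $\eta\tau\le0.09$. Hence $\rho\ge0.82$ and, by Bernoulli's inequality, $\rho^{3\tau/2}\ge0.73$. Lemma 5.1 gives
$$\|e\|_\rho\le0.172\sqrt\nu\,\|v\|_\rho\le\tfrac14\|v\|_\rho.$$
By (3), $\|v\|_\rho\le\|s\|_\rho+\|e\|_\rho$. Thus $\|v\|_\rho\le\frac43\|s\|_\rho$ and $\|e\|_\rho\le0.23\sqrt\nu\,\|s\|_\rho$. With (5),
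$$2\|\operatorname{dist}\|_\rho\|e\|_\rho\le0.66\,G,\qquad\eta\|v\|_\rho^2\le0.32\,G.$$

Put $E_k=\rho^{-k}\operatorname{dist}_k^2$. Subtract $\rho\operatorname{dist}_k^2$ from both sides of (4), apply $\Sigma$, and use $\|s_k\|\le2\operatorname{dist}_k$ in the term containing $\Pi_k$. This gives
$$E_K\le E_0+\eta(1-2+0.66+0.32)G+\frac{4\eta}\rho\sum_{k<\min\{K,\tau\}}E_k.$$
The middle term is nonpositive and $4\eta\tau/\rho<\frac12$. Induction on $K$ yields $E_K\le2E_0$. ∎

## Appendix C. Three facts about linear recursions

**Lemma C.1.** *Let $P$ be a monic complex polynomial of degree $n$ with $P(1)\ne0$.*

*(i) Suppose that $(U_j)$ obeys the recursion with characteristic polynomial $P$, and that its first $n$ terms are equal and nonzero. Then $\limsup|U_j|^{1/j}\ge|\lambda|$ for every root $\lambda$ of $P$.*

*(ii) If $P'(1)\ne0$, some root lies within $n|P(1)/P'(1)|$ of $1$.*

*(iii) For a fixed matrix $H$ and vector $\xi$, the set of square matrices $W$ with $\limsup\|HW^j\xi\|^{1/j}>1$ is open.*

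*Proof.* (i) The differences $U_{j+1}-U_j$ obey the same recursion, with initial values $0,\dots,0,-P(1)U_0$. Hence, for large $|\lambda|$,
$$\sum_{j\ge0}(U_{j+1}-U_j)\lambda^{-j-1}=-\frac{P(1)U_0}{P(\lambda)}.$$
Every root of $P$ is a pole, so the root test gives the claim.

(ii) This follows from $P'(1)/P(1)=\sum_m(1-\lambda_m)^{-1}$, where the $\lambda_m$ are the roots.

(iii) The condition says that $H(\lambda I-W)^{-1}\xi$ has a pole in $|\lambda|>1$. Surround that pole by a small circle whose disc lies in this region and contains no other eigenvalue. For some $m\ge0$, the integral of $\lambda^mH(\lambda I-W)^{-1}\xi$ over the circle is nonzero. It remains nonzero for nearby $W$. ∎

## Appendix D. Proof of Theorem 5.2

In all examples $\mathcal H=\mathbb R^2$, $T_A=I$, and $S=\gamma B$ is linear, strongly monotone and $1$-cocoercive. The solution is $0$. We fix a large integer $M$ in D.1, and take $C=2M$, $\tau_0>20M^2$ and $\sqrt{\nu_0}\le1/(2M^2)$.

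### D.1 Part (a) when $(1+\beta)\eta\le M^{-2}$

Here $O(\cdot)$ hides absolute constants that do not depend on $M$. Set
$$p=\min\Big\{\tau-1,\Big\lfloor\frac1{M(1+\beta)\eta}\Big\rfloor\Big\},\qquad h=(1+\beta)\eta p.$$
Then $p\ge M$. Also $h\ge\min\{(1+\beta)\eta\tau/2,\,1/(2M)\}$, so
$$M\sqrt\nu\le h\le1/M.$$
Let $J$ be the rotation by $\pi/2$, let $S=\nu I-\sqrt{\nu(1-\nu)}\,J$, and let $x_0\ne0$. Then $\langle x,Sx\rangle=\|Sx\|^2=\nu\|x\|^2$.

*The schedule.* Divide time into phases of $Mp$ ticks. In each phase one agent, chosen below, is slow and writes at the multiples of $p$. The other agent writes at all remaining ticks, with fresh reads. The slow agent reads fresh if $\beta>1$, and at the earliest tick $w_{j-1}+1$ if $\beta\le1$. All gaps between writes are at most $p+1\le\tau$.

*An a priori bound.* We claim that for all $k$,
$$\|e_k\|\le24h\sqrt\nu\,\|x_k\|,\qquad\|v_k\|\le2\sqrt\nu\,\|x_k\|.\tag{8}$$
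Suppose this holds before tick $k$. For large $M$ we have $(1-2\eta\sqrt\nu)^{6p}\ge\frac12$, so $\|x_m\|\le2\|x_k\|$ for $k-6p\le m\le k$. Lemma 5.1, with $2p$ in place of $\tau$, gives the first bound at tick $k$. The second follows from (3) once $24h\le1$.

*One phase.* Consider a phase other than the first, starting at the point $\xi$. Put $u=\sqrt\nu J\xi$ and $a=Mp\eta\sqrt\nu$, and note that $a\le h^2\le h/M$. By (8), $x_k=\xi+O(a)\|\xi\|$ throughout the phase. Hence
$$-s_k=u+O(h/M)\|u\|,\qquad e_k=O(h)\|u\|,\qquad v_k=u+O(1/M)\|u\|.$$

After the first $3p$ ticks, the indices $r,b,c$ lie in the phase. Since $e_k=d_k$ and $\|T-I\|=\sqrt\nu$, we then have
$$e_k[i]=\eta\big(\beta(b-c)-(k-r)\big)u[i]+O(h/M)\|u\|.$$
For the fast agent, $b-c\le2$ and $k-r\le1$. Its coefficient of $u[i]$ is therefore $O(h/p)=O(h/M)$.

For the slow agent, $b-c=p$. The mean of $k-r$ between two writes is $(p-1)/2$ if $\beta>1$, and $3(p-1)/2$ otherwise. Its coefficient therefore has mean $\theta+O(h/M)$, where
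$$\theta=\begin{cases}\eta p(\beta-\frac12),&\beta>1,\\ \eta p(\beta-\frac32),&\beta\le1,\end{cases}\qquad\text{so that}\quad\frac h4\le|\theta|\le\frac{3h}2.$$

The first $3p$ ticks make up a fraction $3/M$ of the phase. Summing (3), we find that the phase ends at
$$\xi^+=\xi+a\big(J\xi+\theta\Lambda J\xi+O(h/M)\|\xi\|\big),\tag{9}$$
where $\Lambda$ projects onto the slow coordinate.

*Growth.* Let $\varphi$ be the polar angle of $\xi$. The two choices of slow agent give $\langle\xi,\Lambda J\xi\rangle=\pm\frac12\|\xi\|^2\sin2\varphi$. Choose the one with $\theta\langle\xi,\Lambda J\xi\rangle\ge0$. Since $a\le h/M$, equation (9) gives, for large $M$,
$$\log\frac{\|\xi^+\|^2}{\|\xi\|^2}=a|\theta\sin2\varphi|+O(ah/M),\qquad\frac a2\le\varphi^+-\varphi\le2a.$$

Arcs of length $\pi/3$ on which $|\sin2\varphi|\ge\frac12$ alternate with arcs of length $\pi/6$. Crossing an arc of the first kind takes at least $\pi/(6a)-1$ phases. Crossing one of the second kind takes at most $\pi/(3a)+1$. So, asymptotically, at least a quarter of the phases start on arcs of the first kind.

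The mean increase of $\log\|\xi\|^2$ per phase is thus at least $ah\big(\frac1{32}-O(1/M)\big)$. We fix $M$ so that this is positive. The rate then exceeds $1$.

### D.2 A scalar recursion, and part (b)

Let $S=\sigma I$ with $0<\sigma\le1$, and let $x_0=(1,0)$. Agent 1 writes at the multiples of some $p\ge2$, agent 2 writes at the other ticks, and all reads are fresh. Put
$$\alpha=1-(1-\eta)^p,\qquad\phi=\iota\eta/\alpha,\qquad X_n=x_{np}[1],\qquad\Delta_n=X_{n+1}-X_n.$$
The block $z[1]$ is constant between writes, so $x_{np+\iota}[1]=X_n+\phi\Delta_n$. Hence
$$\Delta_n=-\alpha\sigma X_n+\alpha\beta\big(\phi\Delta_{n-1}+(1-\phi)\Delta_{n-2}\big),\qquad X_{-2}=X_{-1}=X_0=1.$$
Lemma C.1(i) applies, with characteristic polynomial
$$P(\lambda)=(\lambda-1)\big(\lambda^2-\alpha\beta(\phi\lambda+1-\phi)\big)+\alpha\sigma\lambda^2.\tag{10}$$

For part (b), take $p=2$ and $\sigma=\nu$. Then $\alpha\le2\eta$ and $\alpha\beta\le\frac12$, so $0<P(1)\le2\eta\nu$ and $P'(1)\ge\frac12$. Lemma C.1(ii) gives a root of modulus at least $1-12\eta\nu>0$. The rate is at least $(1-12\eta\nu)^{1/2}$, which proves (b).

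### D.3 Part (a) when $(1+\beta)\eta>M^{-2}$

Suppose first that $\beta\ge10$. Take $p=\tau$ and $\sigma=1$ in (10). Since $(1-\eta)^\tau\le1/(1+\eta\tau)$,
$$\frac1{\alpha\beta}\le\frac1\beta+\frac1{\eta\beta\tau}\le\frac1{10}+\frac{2M^2}\tau<\frac15.$$
The linear and constant coefficients of $P$ satisfy $a_1+2a_0=\alpha\beta>5$. If all roots lay in the closed unit disc, we would have $|a_1|\le3$ and $|a_0|\le1$. So some root lies outside, and the rate exceeds $1$.

The remaining parameters lie in the compact set
$$\mathcal K=\{(\eta,\beta):\ 1/(11M^2)\le\eta\le1,\ 0\le\beta\le10\}.$$
For each point of $\mathcal K$ we give an operator and a periodic schedule with rate greater than $1$. In each of these schedules, the reads used during a period occur within that period.

The state between periods is $(x,z,y,y')\in\mathbb R^8$, where $y[i]$ and $y'[i]$ are the two values in agent $i$'s next inertial term. It starts at $(x_0,x_0,x_0,x_0)$. One period multiplies it by a matrix that is continuous in $(\eta,\beta)$.

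*Case 1: $\eta\beta\ge1$ and $(\eta,\beta)\ne(1,1)$.* Use D.2 with $p=2$, so that $\alpha\beta=\eta(2-\eta)\beta>1$. The quadratic factor in (10) is negative at $1$. Thus $P$ has a root greater than $1$ when $\sigma=0$, and a root outside the unit disc for small $\sigma>0$.

*Case 2: $\eta=\beta=1$.* If $\iota=0$, use D.2 with $p=2$ and $\sigma=1$. Then $P(-1)=1$, so $P$ has a root below $-1$.

If $\iota=1$, identify $\mathbb R^2$ with $\mathbb C$ and let $S$ be multiplication by $\sigma=(1+\mathrm i)/2$. Agent 1 writes at tick $2n$, agent 2 writes at tick $2n+1$, and both read at tick $2n$. Then $X_n=x_{2n}$ satisfies
$$X_{n+1}=(2-\sigma)X_n-X_{n-1},\qquad X_{-1}=X_0=1.$$
The characteristic roots have product $1$ and a nonreal sum. One of them therefore lies outside the unit disc, and Lemma C.1(i) applies.

*Case 3: $\eta\beta<1$.* We imitate a divergent Gauss–Seidel sweep, in the spirit of Chazan and Miranker [12]. Take
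$$S=\sigma\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad x_0=(0,1).$$
Consider (10) with $\alpha=\eta$ and $\phi=\iota$, which describes an agent writing at every tick. At $\sigma=0$ it has two roots in the open unit disc and a simple root at $1$. The derivative of the latter in $\sigma$ is $-\eta/(1-\eta\beta)<0$. Fix $\sigma\in(0,\frac15]$ so small that all three roots lie in the open disc.

Let $W_i$ be the state matrix of one fresh write by agent $i$. Under repeated application of $W_1$, the entry $z[2]$ is constant and $x[2]$ tends to it geometrically. So $x[1]-2z[2]$ obeys a stable recursion with geometrically vanishing forcing. It follows that $x[1],z[1],y[1],y'[1]$ all tend to $2z[2]$. Likewise, under $W_2$, the entries $x[2],z[2],y[2],y'[2]$ tend to $-2z[1]$.

Hence $W_2^nW_1^n$ converges to a matrix that sends both $x[2]$ and $z[2]$ to $-4z[2]$. By Lemma C.1(iii), alternating bursts of $n$ writes give a rate greater than $1$ for large $n$.

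*Uniformity.* By Lemma C.1(iii), each of these examples keeps a rate greater than $1$ in a neighborhood of its point $(\eta,\beta)$. Finitely many neighborhoods cover $\mathcal K$. Increase $\tau_0$ beyond the periods of the corresponding schedules, and decrease $\nu_0$ below the moduli of the corresponding operators. ∎

## Appendix E. Proof of Theorem 6.1

**Part (a).** Let $\Phi_k=F(x_k)-F_*$ and
$$\psi_k(y)=f(x_k)+\langle\nabla f(x_k),y-x_k\rangle+\sum_ig_i(y[i])+\frac1{2\gamma}\|y-x_k\|^2.$$
Smoothness of $f$, convexity of the $g_i$ and $\gamma L\le2$ give
$$F(x_{k+1})\le(1-\eta)F(x_k)+\eta\psi_k(z_k)-\frac\eta{2\gamma}(1-2\eta)\|v_k\|^2.$$

For $k\ge\tau$, the point $z_k$ minimizes the $1/\gamma$-strongly convex function $\psi_k-\langle d_k,\cdot\rangle/\gamma$. Thus, for all $y$,
$$\psi_k(z_k)\le\psi_k(y)+\frac{\langle d_k,z_k-y\rangle}\gamma-\frac{\|z_k-y\|^2}{2\gamma}\le\psi_k(y)+\frac{\|d_k\|^2}{2\gamma}.$$
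For $k<\tau$ this still holds with $y=x_k$. Indeed, the argument applies to each written block, and $z_k[i]=x_k[i]$ on the others.

For $k\ge\tau$, choose $y=x_k+t(\bar x_k-x_k)$ with $t=\gamma\mu/2\le1$. Convexity and quadratic growth give
$$\psi_k(y)\le F(x_k)-t\Phi_k+\frac{t^2}{\gamma\mu}\Phi_k=F(x_k)-\frac{\gamma\mu}4\Phi_k.$$
With $\rho=1-\eta\gamma\mu/4$, we obtain for all $k$
$$\Phi_{k+1}-\rho\Phi_k\le(1-\rho)\Phi_k\mathbf 1_{k<\tau}+\frac\eta{2\gamma}\big(\|d_k\|^2-(1-2\eta)\|v_k\|^2\big).$$

Since $\eta\tau\le\frac14$ and $1-\rho\le\eta/2$, we have $\rho^{3\tau}\ge\frac58$. Lemma 5.1 gives $\|d\|_\rho^2\le\frac25\|v\|_\rho^2\le(1-2\eta)\|v\|_\rho^2$. Applying $\Sigma$ yields
$$\rho^{-K}\Phi_K\le\Phi_0+\frac{1-\rho}\rho\sum_{k<\min\{K,\tau\}}\rho^{-k}\Phi_k.$$
As $\tau(1-\rho)/\rho\le\frac17$, induction on $K$ proves (a).

**Part (b).** Let $q=\lfloor\tau/2\rfloor$, $x_0=(1,1,0)$ and
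$$f(x)=\frac\mu2\|x\|^2+\frac\ell2(x[1]-x[2])^2.$$
Agents 1 and 2 write alternately at the ticks $jq$, $j\ge0$, and agent 3 writes at all other ticks. We compare two runs.

- In the first run, $\ell=0$ and all reads are fresh. Put $\chi=0$.
- In the second run, $\ell=L/4$ and the write at tick $jq$ uses a read at tick $\max\{j-1,0\}q$. Put $\chi=(1-\eta)^q/(1+(1-\eta)^q)$.

In both runs the Hessian has its spectrum in $[\mu,L]$.

Let $U_j$ be the coordinate of $x_{jq}$ belonging to the agent that writes at tick $jq$. Set $U_j=1$ for $j<0$, and note that $U_0=U_1=1$. Put $D_j=U_j-U_{j-2}$, $\alpha=1-(1-\eta)^{2q}$ and $\phi=\iota\eta/\alpha$.

The writing agent reads its own coordinate as $U_j-\chi D_j$. In the second run it reads the other coordinate as $U_{j-1}$. So in both runs, for $j\ge0$,
$$D_{j+2}=-\alpha\gamma\mu U_j-\alpha\gamma\ell(U_j-U_{j-1})-\alpha\chi(1-\gamma\mu-\gamma\ell)D_j+\alpha\beta\big(\phi D_j+(1-\phi)D_{j-2}\big).$$

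This is a recursion of order six for $U_j$, with $U_{-4}=\dots=U_1=1$. Its characteristic polynomials $Q_1,Q_2$ in the two runs satisfy $Q_1(1)=Q_2(1)=\alpha\gamma\mu$. With the values of $\ell$ and $\chi$ from the second run,
$$Q_2'(1)-Q_1'(1)=\alpha\gamma\ell+2\alpha\chi(1-\gamma\mu-\gamma\ell)\ge\frac{\alpha\gamma L}4,$$
because $\gamma(\mu+\ell)\le1$. Hence $|Q_m'(1)|\ge\alpha\gamma L/8$ for at least one $m\in\{1,2\}$.

By Lemma C.1(ii), that polynomial has a root within $48\mu/L$ of $1$. Lemma C.1(i) and $|U_j|\le\operatorname{dist}_{jq}$ complete the proof. ∎

## Appendix F. Proof of Theorem 6.2

We adapt the classical proof that the residual of a Krasnosel'skiĭ–Mann iteration decreases. In this appendix, put
$$\hat s_k[i]=s_r[i],\qquad e_k=s_k-\hat s_k,\qquad\delta_k=s_{k+1}-s_k,\qquad\Gamma_k=\langle\delta_k,x_{k+1}-x_k\rangle.$$
Cocoercivity gives $2\Gamma_k\ge\|\delta_k\|^2$. Since $x_{k+1}[i]-x_k[i]=-\eta_i\hat s_k[i]$,
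$$R_{k+1}-R_k=-2\Gamma_k+\sum_i\eta_i\langle2e_k[i]+\delta_k[i],\delta_k[i]\rangle.\tag{11}$$

Let $0\le1-\rho\le\min_i\eta_i$, so that $\rho^{\tau_i}\ge\frac{15}{16}$ for every $i$. We have $e_k[i]=\sum_{m=r}^{k-1}\delta_m[i]$ with $k-r\le2\tau_i-2$. Therefore
$$\eta_i\|e[i]\|_\rho\le\tfrac2{15}\|\delta[i]\|_\rho,\qquad\eta_i\|2e[i]+\delta[i]\|_\rho\le\tfrac4{15}\|\delta[i]\|_\rho.\tag{12}$$
Applying $\Sigma$ to (11) gives
$$\rho^{-K}R_K-R_0\le(1-\rho)\Sigma(R_k)-2\Sigma(\Gamma_k)+\tfrac4{15}\|\delta\|_\rho^2.\tag{13}$$

**Part (a).** Take $1-\rho=\frac12\min_i\eta_i\nu_i$. Cocoercivity and (7) give
$$2\Gamma_k\ge\tfrac12\|\delta_k\|^2+\sum_i\nu_i\eta_i^2\|\hat s_k[i]\|^2.$$
Since $s_k=\hat s_k+e_k$, we also have
$$(1-\rho)R_k\le\sum_i\nu_i\eta_i^2\big(\|\hat s_k[i]\|^2+\|e_k[i]\|^2\big).$$
By (12) and $\nu_i\le2$, the right side of (13) is at most $\big(\frac8{225}-\frac12+\frac4{15}\big)\|\delta\|_\rho^2\le0$.

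**Part (b).** Take $\rho=1-\eta\nu/2$. Relations (3)–(5) hold with $\Pi_k=0$ and $v_k=e_k-s_k$. By (13) and (5),
$$\tfrac{11}{15}\|\delta\|_\rho^2\le\eta\|s_0\|^2+\eta^2\nu G.$$
With (12), this gives $\|e\|_\rho^2\le\frac1{40}\big(\|s_0\|^2/\eta+\nu G\big)$. Next, since $\eta\le\frac1{16}$ and $\nu\le2$,
$$2\|\operatorname{dist}\|_\rho\|e\|_\rho\le\frac G2+\frac2\nu\|e\|_\rho^2,\qquad\eta\|v\|_\rho^2\le\frac G4+\frac1{4\nu}\|e\|_\rho^2.$$
Applying $\Sigma$ to (4) now yields
$$\rho^{-K}\operatorname{dist}_K^2-\operatorname{dist}_0^2\le\eta\Big(-\frac34G+\frac9{4\nu}\|e\|_\rho^2\Big)\le\frac9{160\nu}\|s_0\|^2.$$
The bound $\|s_0\|\le2\operatorname{dist}_0$ proves (b).

**Part (c).** With $\rho=1$, inequalities (13) and (12) show that $\sum_k\|\delta_k\|^2$ and $\sum_k\|e_k\|^2$ are finite. By (11), the positive increments of $R_k$ are summable. Hence $\|s_k\|$ converges.

Cocoercivity gives
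$$\|x_k-\eta s_k-\bar x_k\|^2\le\operatorname{dist}_k^2-\eta(1-\eta)\|s_k\|^2.$$
Consequently $\operatorname{dist}_{k+1}\le\operatorname{dist}_k+\eta\|e_k\|$, and
$$\eta(1-\eta)\|s_k\|^2\le\operatorname{dist}_k^2-\operatorname{dist}_{k+1}^2+2\eta\operatorname{dist}_k\|e_k\|+\eta^2\|e_k\|^2.$$
Square summability implies $\sum_{k<K}\|e_k\|=o(\sqrt K)$, and so $\max_{k\le K}\operatorname{dist}_k=o(\sqrt K)$. Summing the last display gives $\sum_{k<K}\|s_k\|^2=o(K)$. The limit of $\|s_k\|$ is therefore zero. ∎
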